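# AUGMENTED LSQR IS NEARLY OPTIMAL AMONG LIMITED-STORAGE KRYLOV METHODS UNDER WORST-CASE PRODUCT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterative least-squares methods that store at most $m$ vectors and form new ones only by linear combinations and by products with $A$ and $A^T$. Each product has an arbitrary relative error of size at most $\omega$. The coefficients and the initially stored vectors may depend on $A$ in any way. Let $A$ have full column rank $n$ and condition number $\kappa$. Suppose that such a method guarantees accuracy $\varepsilon$ after $N$ products, for all right-hand sides and all errors. Put $\Lambda=100n\kappa N$ and let $0<\eta\le1$. We prove that LSQR, augmented with $O(m\eta^{-2}\log^8(\Lambda/\omega))$ suitable pairs of exact singular vectors, then guarantees accuracy $\Lambda^{O(1)}(\varepsilon+\omega)$ within $(1+\eta)N+1$ products with errors $\omega/\Lambda^{O(1)}$. At the error level $\omega$ itself, the same holds with a quasi-polynomial factor in the accuracy. Up to these losses, augmentation by singular vectors is therefore the best use of storage, whatever the distribution of the singular values.

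**Key words.** Least-squares approximation, LSQR, augmentation, limited storage, inexact matrix-vector products, lower bound, Green function

**AMS subject classifications.** 65F10, 65F20, 65G50, 68Q17

## 1. Introduction.

This paper is concerned with the iterative solution of the least-squares (LS) problem

$$\min_{x\in\mathbb R^n}\|Ax-b\|, \tag{1.1}$$

where $A\in\mathbb R^{\ell\times n}$ has full column rank and only a limited number of vectors can be stored. Norms are Euclidean or spectral unless marked otherwise, and $x^+$ is the solution. We scale $A$ so that its singular values are $1/\kappa=\sigma_1\le\dots\le\sigma_n=1$, and write $u_i$ and $v_i$ for the left and right singular vectors.

The standard method for (1.1) is LSQR [16]. Following the work of Morgan [12] on GMRES, Baglama, Reichel, and Richmond [1] augment the Krylov subspaces of LSQR with approximate singular vectors. They show that augmentation with the exact vectors for $\sigma_1,\dots,\sigma_k$ replaces $\kappa$ by $\sigma_n/\sigma_{k+1}$ in the Chebyshev bound [1, Theorem 2.1]. In their experiments, a given amount of storage is better spent on augmentation than on reorthogonalization against the most recent vectors. Storage can be spent in many other ways; see [5] for a recent comparison of reorthogonalization strategies. We ask whether any of them can be substantially better than augmentation by singular vectors.

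The question has to be posed in inexact arithmetic. Without errors, the iterates of the algorithm in [1] lie in the ordinary Krylov subspace, over which LSQR already minimizes the residual with a handful of stored vectors.

Greenbaum [9] bounded the error of the perturbed conjugate gradient method by means of polynomials that are small on short intervals around the eigenvalues; see also [4, 8, 10, 15]. Musco, Musco, and Sidford [13] found spectra with few eigenvalues for which such polynomials must have high degree. They left open whether a finite-precision iteration can do better than these polynomials. The lower bounds in [3, 6, 14] apply to very general algorithms, but they assume exact products and unlimited storage, and hence cannot exceed $n$. Memory lower bounds that exceed the dimension are known for specially constructed nonsmooth optimization and feasibility problems [2, 11, 18]. None of these results tells what $m$ stored vectors can achieve for a given matrix.

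We answer this question for methods that generate vectors by linear combinations and inexact products. From any such method with $m$ stored vectors we extract a residual polynomial whose degree barely exceeds the number of products. This polynomial is small on short intervals around all singular values, apart from $m$ times a polylogarithmic number of exceptions. This is a converse of Greenbaum's bound that holds for every matrix and every method in the class. It follows that LSQR, augmented with the exceptional singular vectors, nearly reproduces the guarantee of the given method with essentially the same number of products and the same precision.

Section 2 bounds the error of augmented LSQR, and section 3 defines the class of methods and states the main results. Section 4 collects estimates for polynomials on unions of intervals. Section 5 represents an arbitrary method by matrix polynomials, and section 6 constructs the errors that prove the main results. Densely distributed singular values and two examples are discussed in section 7. Section 8 contains concluding remarks.

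Our guarantees are worst-case over right-hand sides and errors, and only the products are inexact. As in [1, Theorem 2.1], the singular vectors are supplied free of charge; the competing method likewise receives any initial vectors it wants. Methods that apply other operators to vectors, or draw new random vectors during the iterations, are not covered. The logarithmic factors are too large for the bounds to serve as numerical estimates.

## 2. Convergence of augmented LSQR with inexact products.

We say that products have *error level* $\omega$ if a request for $Ax$ returns some $w$ with $\|w-Ax\|\le\omega\|x\|$, and similarly for $A^T$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

Let $K\subset\{1,\dots,n\}$. *LSQR augmented with $K$* starts from $x_0=\sum_{i\in K}\sigma_i^{-1}(u_i^Tb)v_i$ and applies LSQR to the residual $b-\sum_{i\in K}(u_i^Tb)u_i$. Every computed product is orthogonalized against the vectors $u_i$ or $v_i$, $i\in K$, and there is no other reorthogonalization. The method stores $2|K|+O(1)$ vectors, and its iterate $x_j$ costs $2j$ products. Define

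$$E_K(\delta)=\bigcup_{i\notin K}\pm[\sigma_i-\delta,\sigma_i+\delta],\qquad \mathcal E_d(E)=\min_p\max_{x\in E}|p(x)|,$$

where $p$ ranges over the real even polynomials of degree at most $d$ with $p(0)=1$. We set $\mathcal E_d(\emptyset)=0$.

The next theorem is a bound of Greenbaum's type. Its proof adapts to bidiagonalization the dilation of Chen [4], which builds on the work of Paige [15].

THEOREM 2.1. *Let $\delta\le1/(2\kappa)$, and let the error level satisfy $36(2j+2)^{5/2}\omega\le\delta$. Then LSQR augmented with $K$ satisfies*

$$\|A(x_j-x^+)\|\le C\kappa\sqrt{j+1}\,\bigl(\mathcal E_{2j}(E_K(\delta))+\kappa\omega\bigr)\|b\|.$$

*Proof.* Restricting $A$ to the orthogonal complements of the augmenting vectors, we may take $K=\emptyset$, with singular values in $[1/\kappa,1]$, and $b\ne0$. Bidiagonalization produces unit vectors $q_a$ and $p_a$, with $b=\beta_1q_1$ and $p_0=0$, for which

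$$A^Tq_a=\beta_ap_{a-1}+\alpha_ap_a\quad(a\le j+1),\qquad Ap_a=\alpha_aq_a+\beta_{a+1}q_{a+1}\quad(a\le j)$$

hold up to errors of norm at most $\omega$. After a breakdown we continue with a zero coefficient and any unit vector, which does not change the iterate. Let $B$ be the $(j+1)\times j$ lower bidiagonal matrix of coefficients, and let $B_+=[B,\ \alpha_{j+1}e_{j+1}]$. Then $x_j=[p_1,\dots,p_j]y$, where $y$ minimizes the norm of $t=\beta_1e_1-By$.

Put $s=2j+2$ and $\mathcal A=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}$. Let $W$ have the columns $(q_1,0),(0,p_1),\dots,(q_{j+1},0),(0,p_{j+1})$. Let $T$ be symmetric tridiagonal with zero diagonal and off-diagonal entries $\alpha_1,\beta_2,\dots,\alpha_{j+1}$. All columns of $\mathcal AW-WT$ but the last have norm at most $\omega$.

Write $W^TW=I+U+U^T$ with $U$ strictly upper triangular, and let $\Pi=I-e_se_s^T$. Entries of $U$ whose indices have different parity vanish, so $UT-TU$ is strictly upper triangular. Comparing the strict upper triangles of $W^T\mathcal AW$ and its transpose shows that the entries of $(UT-TU)\Pi$ have modulus at most $2\omega$.

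Let $M=(I+U)^{-1}$ and $S=I-M$. Then $(WM)^TWM=I-S^TS$. Hence $\|S\|\le1$, $\|WM\|\le1$, and $\|M\|\le2$. Upper triangular matrices preserve the range of $\Pi$, and $TM-MT=M(UT-TU)M$. Therefore $\|(TM-MT)\Pi\|\le8s\omega$. For $0\le d<s$, the identity

$$\mathcal AWMS^d-WMS^dT=(\mathcal AW-WT)MS^d+W(TM-MT)S^d+WM(TS^d-S^dT)$$

shows that the left-hand side, multiplied by $\Pi$, has norm at most $18s^2\omega$.

Since $S^s=0$, stacking the matrices $WMS^d$, $0\le d<s$, gives a matrix with orthonormal columns. By parity, its odd and even columns define matrices $\hat Q$ and $\hat P_+=[\hat P,\hat p_{j+1}]$ with orthonormal columns such that

$$(I_s\otimes A)\hat P=\hat QB+F_1,\qquad (I_s\otimes A)^T\hat Q=\hat P_+B_+^T+F_2,\qquad \|F_1\|,\|F_2\|\le18s^{5/2}\omega .$$

These relations imply $\hat Q^TF_1=F_2^T\hat P$. The matrix

$$\hat A=I_s\otimes A-F_1\hat P^T-\hat QF_2^T(I-\hat P\hat P^T)$$

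therefore satisfies both relations with no error terms, and its singular values lie in $E_K(\delta)$.

Thus $\hat Py$ is the exact LSQR iterate for $\hat A$ and the right-hand side $\beta_1\hat Qe_1$, and $\hat Qt$ is its residual. It follows that

$$\|B_+^Tt\|=\|\hat A^T\hat Qt\|\le2\beta_1\mathcal E_{2j}(E_K(\delta)),\qquad\|t\|\le\beta_1,\qquad\|y\|\le2\kappa\beta_1 .$$

The original recurrences give $\|A^T(b-Ax_j)\|\le\sqrt{j+1}\,(\|B_+^Tt\|+\omega\|t\|+\omega\|y\|)$. Finally, $\|A(x_j-x^+)\|\le\kappa\|A^T(b-Ax_j)\|$. □

## 3. Methods with limited storage.

We now describe the methods with which augmented LSQR is compared.

DEFINITION 3.1. *A method with storage $m$ holds subspaces $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^\ell$ whose dimensions sum to at most $m$. Initially $\mathcal X=\mathcal X_*$ and $\mathcal Y=\mathcal Y_*+\operatorname{span}\{b\}$, where $\mathcal X_*$ and $\mathcal Y_*$ may depend on $A$ but not on $b$.*

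*In each step, the method either requests $Ax$ for some $x\in\mathcal X$ and adjoins the result to $\mathcal Y$, or requests $A^Ty$ for some $y\in\mathcal Y$ and adjoins the result to $\mathcal X$. It then passes to subspaces that meet the storage limit. Its output is a vector $x\in\mathcal X$. All choices are arbitrary functions of $A$, $b$, and the results received so far.*

*The method attains accuracy $\varepsilon$ at error level $\omega$ if $\|A(x-x^+)\|\le\varepsilon\|b\|$ for every $b$ and all errors of level $\omega$.*

The definition covers the algorithm of [1], restarted methods, reorthogonalization against any selection of stored vectors, and augmentation by arbitrary precomputed subspaces. Scalar work and scalar storage are unlimited, and the method even knows each error once it has occurred.

For the rest of the paper, let $m,N\ge1$ and $0<\omega,\eta\le1$, and put

$$\Lambda=100n\kappa N,\qquad L=\log(\Lambda/\omega),\qquad\delta=\omega/\Lambda^2 .$$

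THEOREM 3.2. *Suppose that a method with storage $m$ attains accuracy $\varepsilon$ for the matrix $A$ with $N$ products at error level $\omega$. Then there is a set $K$ with*

$$|K|\le Cm\,L^8/\eta^2 \tag{3.1}$$

*such that LSQR augmented with $K$, using at most $(1+\eta)N+1$ products, attains*

(a) *accuracy $\Lambda^C(\varepsilon+\omega)$ at error level $\omega/\Lambda^C$;*

(b) *accuracy $\Lambda^{C\log(2\kappa)/\eta}(\varepsilon+\omega)$ at error level $\omega$.*

Part (a) asks for $O(\log\Lambda)$ guard digits, and part (b) for none. The losses in products, precision, and accuracy are all independent of $m$. The theorem rests on the following lower bound.

THEOREM 3.3. *Under the hypothesis of Theorem 3.2, there is a set $K$ satisfying (3.1) such that*

$$\mathcal E_{(1+\eta)N+1}(E_K(\delta))\le\Lambda^8(\varepsilon+\omega).$$

Both theorems are proved in section 6. The idea is to perturb the stored vectors from time to time in the singular directions of each dyadic band of singular values. Between two perturbations, the method acts on the band through a matrix polynomial. The intervals are chosen so short that this polynomial has only $m\,(L/\eta)^{O(1)}$ effective parameters on the band. It can then be large at only about that many singular values. The growth that accumulates at the others is removed by a scalar factor of degree $\eta N$.

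## 4. Polynomials on unions of intervals.

We recall some potential theory; see [17], and [7] for its use with Krylov methods. Let $F=-F$ be a nonempty finite union of nondegenerate compact real intervals with $0\notin F$. Let $g_F$ be the Green function of its complement with pole at infinity, extended by zero to $F$. It decreases when $F$ grows. With the equilibrium measure $\mu_F$,

$$g_F(z)-g_F(0)=\tfrac12\int\log|1-z^2/t^2|\,d\mu_F(t). \tag{4.1}$$

The *Bernstein–Walsh inequality* states that $\psi\le d\,g_F$ whenever $\psi$ is subharmonic in $\mathbb C$, $\psi\le0$ on $F$, and $\psi(z)\le d\log|z|+O(1)$ at infinity. The logarithm of the norm of a matrix polynomial is subharmonic. For $F=\pm[\alpha,\beta]$ we have

$$g_F(0)=\tfrac12\log\frac{\beta+\alpha}{\beta-\alpha}\ge\frac\alpha\beta . \tag{4.2}$$

Put $G_F(y)=g_F(iy)$ for $y\ge0$. By (4.1), $G_F$ is increasing and $g_F(z)\le G_F(|z|)$. Harnack's inequality in the upper half-plane shows that $G_F(y)/y$ is nonincreasing. If $F$ does not meet $(-r,r)$, then Harnack's inequality in the disk $|z|<r$ gives $G_F(r/2)\le3g_F(0)$. In this case

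$$G_F(y)\le3g_F(0)(1+2y/r),\qquad\text{and}\qquad g_F\le g_F(0)\ \text{ on }F\cup[-r,r], \tag{4.3}$$

the second inequality by (4.1).

We call such a set $E$ *admissible* if it lies in $\pm[1/(2\kappa),2]$ and its intervals have length at least $2\delta$. Then $g_E(0)\ge1/(4\kappa)$ by (4.2), and comparison with a single interval gives $G_E(2)\le CL$. Let $E[r]$ be the closure of $\{x\in E:|x|>r\}$, and define

$$\gamma_E(r)=\min\{g_{E[r]}(0),\,L\},$$

with $\gamma_E(r)=L$ if $E[r]$ is empty. This quantity is nondecreasing in $r$ and nonincreasing in $E$. Finally, put

$$r_j=2^{1-j},\qquad1\le j\le J=\lfloor\log_2\kappa\rfloor+3 .$$

The *bands* $(r_j,2r_j]$ cover $[1/(2\kappa),2]$. Moreover, $r_J\ge1/(4\kappa)$ and $J\le CL$.

LEMMA 4.1. *If $E$ is admissible and $r>0$, then $\gamma_E(r)\le CL\,\gamma_E(r/64)$.*

*Proof.* We may assume that $r>1/(2\kappa)$ and $E[r/64]\ne\emptyset$. Let $a=\gamma_E(r)/(4L)\le1/4$ and

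$$\psi(z)=g_{E[r]}(z)-g_{E[r]}(0)+a\log|1-z^2/r^2|,$$

omitting the first two terms if $E[r]$ is empty. On $E[r]$ the logarithm is at most $2L$, so $\psi\le-\gamma_E(r)/2$. For $r/64\le|x|\le r$ we have $\psi(x)\le-ca$ by (4.3). Thus $\psi\le-ca$ on $E[r/64]$. Since $\psi(0)=0$, the Bernstein–Walsh inequality gives $ca\le2g_{E[r/64]}(0)$. □

LEMMA 4.2. *Let $E$ be admissible and $0<d\le\Lambda$. There is an even polynomial $s$ of degree at most $d$, with only real zeros and with $s(0)=1$, such that*

$$\log|s(x)|\le\min\{0,\ C_0L-d\,\gamma_E(|x|/4)/J\},\qquad x\in E,$$

*where $C_0$ is an absolute constant.*

*Proof.* Let $h=\lfloor d/(2J)\rfloor$. If $h=0$, take $s=1$. Otherwise we construct one factor $s_j$ for each band that meets $E$. Choose $\rho\in[r_j-2\delta,r_j]$ so that all intervals of $F=E[\rho]$ have length at least $2\delta$. Choose $t_1,\dots,t_h\in F$ with $2\mu_F((0,t_a])=a/h$, and let $s_j(x)=\prod_a(1-x^2/t_a^2)$. Clearly $|s_j|\le1$ on $E\setminus F$.

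For $x\in F$, put $y=\delta/h^2$ and

$$f(t)=\log|t-x-iy|+\log|t+x+iy|-2\log t .$$

The total variation of $f$ on $[1/(2\kappa),2]$ is at most $CL$. On $(0,\infty)$, the distribution functions of $2\mu_F$ and of the uniform measure on the $t_a$ differ by at most $1/h$. Integration by parts and (4.1) give

$$\log|s_j(x)|\le\sum_af(t_a)\le2h\bigl(g_F(x+iy)-g_F(0)\bigr)+CL .$$

Comparison with the interval of $F$ that contains $x$ shows that $g_F(x+iy)\le C\sqrt{y/\delta}=C/h$. Hence $\log|s_j|\le CL-2hg_F(0)$ on $F$. If this bound is positive, replace $s_j$ by $1$. In either case $|s_j|\le1$ on $E$, and the bound remains true.

Let $s=\prod_js_j$. If $|x|$ lies in band $j$, then $|x|/4\le\rho$, so $g_F(0)\ge\gamma_E(|x|/4)$. It remains to use $2h\ge d/J-2$ and $\gamma_E\le L$. □

The next lemma bounds a polynomial near the origin using information only from larger arguments.

LEMMA 4.3. *Let $E$ be admissible, let $r>0$, and let $\Phi$ be a matrix polynomial of degree at most $\tau$, where $1\le\tau\le\Lambda$. Assume that $\log\|\Phi(z)\|\le3L\tau$ for $|z|\le2r$, and that*

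$$\log\|\Phi(x)\|\le\tau\gamma_E(|x|/4)/J,\qquad x\in E[r].$$

*Then $\log\|\Phi(z)\|\le C(L+\tau\gamma_E(r))$ for $|z|\le2r$.*

*Proof.* Write $\gamma=\gamma_E(r)$. If $\gamma=L$, the first assumption suffices. Otherwise take $s$ from Lemma 4.2 with $d=\tau$. Then $\log\|s\Phi\|\le C_0L$ on $E[r]$. The Bernstein–Walsh inequality and (4.3) give

$$\log\|s(z)\Phi(z)\|\le C_0L+6\tau\gamma(1+2|z|/r).$$

Where $\operatorname{Re}z^2\le0$ we have $|s(z)|\ge1$, so this bound holds there for $\Phi$ itself. In each of the two remaining sectors, the function

$$\log\|\Phi(z)\|-C_0L-6\tau\gamma\bigl(1+2\sqrt2\,|\operatorname{Re}z|/r\bigr)$$

is subharmonic, is nonpositive on the boundary, and tends to $-\infty$ at infinity. By the maximum principle it is nonpositive. □

LEMMA 4.4. *Let $E$ and $\hat E$ be admissible. If $g_E(x)\le\theta\,G_E(|x|)$ for all $x\in\hat E$, and $15\theta J<1$, then $G_E\le G_{\hat E}/(1-15\theta J)$ on $[0,\infty)$.*

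*Proof.* The number $M=\sup_yG_E(y)/G_{\hat E}(y)$ is finite. If $x\in\hat E$ and $|x|$ lies in band $j$, then (4.3) gives

$$g_E(x)\le\theta MG_{\hat E}(2r_j)\le15\theta M\,g_{\hat E[r_j]}(0).$$

Therefore the function

$$\psi=g_E+15\theta M\sum_j\bigl(g_{\hat E[r_j]}-g_{\hat E[r_j]}(0)\bigr),$$

where the sum is over the nonempty sets, is nonpositive on $\hat E$. The terms of the sum are nonnegative on the imaginary axis. Thus $G_E(y)\le\psi(iy)\le(1+15\theta MJ)G_{\hat E}(y)$, and $M\le1+15\theta JM$. □

## 5. Representation of a method by matrix polynomials.

Fix a method as in Theorem 3.2. In proving Theorem 3.3 we may assume that $\varepsilon\le1$. We may also assume that $n$ exceeds the bound (3.1), since otherwise $K$ can contain all indices.

We will choose $b$, and all returned products with $A$, in the range of $A$. Express vectors by their coordinates with respect to the $v_i$ and $u_i$, discarding components in the null space of $A^T$. This increases neither dimensions nor norms, so errors permitted in the new coordinates are permitted in the old ones. We may therefore take $A=\Sigma=\operatorname{diag}[\sigma_1,\dots,\sigma_n]$.

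Let the method keep $b$ throughout, and append a step that multiplies its output $x$ by $\Sigma$, with result $w$. This process has storage $m+1$ and takes $N_1=N+1$ steps. At the end it holds the vector $y=b-w$. Since $\|x\|\le2\kappa\|b\|$,

$$\|y\|\le(\varepsilon+2\kappa\omega)\|b\|. \tag{5.1}$$

Set $\Delta=\omega/\Lambda$ and separate the singular values by putting

$$\tilde\sigma_i=\sigma_i+(i-1)\Delta,\qquad\tilde\Sigma=\operatorname{diag}[\tilde\sigma_1,\dots,\tilde\sigma_n],\qquad I_i=[\tilde\sigma_i-\delta,\tilde\sigma_i+\delta].$$

Reserve a set $K_0$ of $m+2$ indices. Let $X_*$ and $Y_*$ be orthonormal bases of $\mathcal X_*$ and $\mathcal Y_*$. Let $e_*$ be a unit vector supported on $K_0$ and orthogonal to $\mathcal Y_*$. The right-hand side will be $b=e_*+b'$ with $\|b'\|\le1/4$.

We answer the requests with the aid of two matrices $R_X$ and $R_Y$, both initially the identity. After $t$ steps, let $\hat Z_t=[\hat X_t,\hat Y_t]$ consist of bases of $R_X\mathcal X$ and $R_Y\mathcal Y$. We take $\hat X_0=X_*$ and $\hat Y_0=[Y_*,b]$, and orthonormal bases for $t\ge1$. All rows of $\hat Z_t$ have norm at most $2$. Step $t+1$ has three parts.

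*Perturbation.* Choose a matrix $\Xi_t=[\Xi^X,\Xi^Y]$ with entries of modulus at most $\delta$, and put $Z_t=[X_t,Y_t]=\hat Z_t+\Xi_t$. Replace $R_X$ by $(I+\Xi^X\hat X_t^\dagger)R_X$, and update $R_Y$ in the same way. The vectors held by the method do not change; the columns of $Z_t$ are their new images. The singular values of $X_t$ and $Y_t$ lie in $[1/2,2]$, and at all times

$$\|R_X-I\|,\ \|R_Y-I\|\le(1+2n\delta)^{N_1}-1\le\omega/100 .$$

*Product.* Suppose that $\Sigma x$ is requested; the other case is symmetric. A zero vector is answered by zero. Otherwise scale $x$ so that $R_Xx=Z_ta$ is a unit vector, with $a$ supported on the first block. Choose a unit vector $e$ supported on $K_0$, orthogonal to the columns of $Y_t$, and with $e^T\tilde\Sigma Z_ta\ge0$. Return

$$w=R_Y^{-1}\tilde w,\qquad\tilde w=\tilde\Sigma Z_ta+\delta e .$$

Since $\|\tilde\Sigma-\Sigma\|\le\omega/100$, we have $\|w-\Sigma x\|\le\omega\|x\|$, as required. The distance from $\tilde w$ to the range of $Y_t$ is at least $\delta$.

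*Compression.* Whatever subspaces the method retains, $\hat Z_{t+1}=Z_tM+\tilde wf^T$, where $M$ is block diagonal and $f$ is supported on the block opposite to that of $a$. The distance bound gives $\|f\|\le1/\delta$ and $\|M\|\le6/\delta$, while $\|a\|\le2$. For a zero request, take $a=f=0$.

Define

$$M_t(z)=M+z\,af^T,\qquad\Phi_{t,t'}=M_tM_{t+1}\cdots M_{t'-1}.$$

Then $\Phi_{t,t'}$ has degree at most $t'-t$, and

$$\log\|\Phi_{t,t'}(z)\|\le3L(t'-t),\qquad|z|\le6. \tag{5.2}$$

Its diagonal blocks are even and its off-diagonal blocks are odd, so $\|\Phi_{t,t'}(-z)\|=\|\Phi_{t,t'}(z)\|$. If $i\notin K_0$ and row $i$ is not perturbed strictly between times $t$ and $t'$, then

$$e_i^TZ_t\,\Phi_{t,t'}(\tilde\sigma_i)=e_i^T\hat Z_{t'},\qquad\text{so that}\qquad\|e_i^TZ_t\,\Phi_{t,t'}(\tilde\sigma_i)\|\le2. \tag{5.3}$$

At the end, write $R_Yy=\hat Z_{N_1}h$ with $h$ supported on the second block. Let $e_b$ be the axis vector that selects the column $b$ of $\hat Z_0$. Then

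$$p(z)=e_b^T\Phi_{0,N_1}(z)h\quad\text{is even},\qquad p(0)=1,\qquad\|h\|\le\Lambda(\varepsilon+\omega). \tag{5.4}$$

Evenness follows from the block structure, and the bound on $h$ from (5.1). To see that $p(0)=1$, define a linear functional on the stored vectors that equals $1$ at $b$ and vanishes on $\mathcal X_*$, on $\mathcal Y_*$, and on each returned product. This can be done step by step, because each nonzero returned product lies outside the current subspace. In step $t+1$, the row of values of the functional on the basis vectors is multiplied by $M_t(0)$. Hence $p(0)$ is its value at $y=b-w$, which is $1$.

We are still free to choose $b'$ and the $\Xi_t$. The following lemma provides perturbations that work against every possible continuation of the method.

LEMMA 5.1. *Let $\mathcal I$ be a set of indices with $\tilde\sigma_i+\delta\le r$. Let $z_i$, $i\in\mathcal I$, be rows of length $m_1\le m+1$ and norm at most $2$. Let $\Pi$ project onto some of the $m_1$ coordinates, and let $H\ge1$ and $0<\rho\le n^{-1/2}$. There are rows $\xi_i=\xi_i\Pi$, with entries of modulus at most $\rho$, that have the following property. If a real matrix polynomial $\Phi$ of degree at most $N_1$, with $m_1$ rows and at most $n$ columns, satisfies*

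$$\max_{|z|\le2r}\|\Phi(z)\|\le e^H\qquad\text{and}\qquad\|(z_i+\xi_i)\Phi(\tilde\sigma_i)\|\le2\quad(i\in\mathcal I),$$

*then*

$$\sum_{i\in\mathcal I}\log^+\Bigl(\rho\Lambda^{-5}\max_{x\in I_i}\|\Pi\Phi(x)\|\Bigr)\le CmH^2. \tag{5.5}$$

*Proof.* Let $D=\min\{N_1,\lceil2H\rceil\}$. Let $\mathcal P$ be the set of polynomials $q(z)=\sum_{d\le D}q_d(z/r)^d$ whose coefficients $q_d\in\mathbb Z^{m_1}$ have entries of modulus at most $e^H+1$. Then $\log|\mathcal P|\le CmH^2$.

Draw the free entries of the $\xi_i$ independently and uniformly from $[-\rho,\rho]$. For a fixed vector $v$, conditioning on all entries but the one that multiplies the largest entry of $\Pi v$ gives

$$\operatorname{Prob}\{|(z_i+\xi_i)v|\le\theta\}\le\theta\sqrt n/(\rho\|\Pi v\|). \tag{5.6}$$

Put $S(q)=\sum_i\log^+(\rho\Lambda^{-2}\|\Pi q(\tilde\sigma_i)\|)$. By independence, a fixed $q$ satisfies

$$|(z_i+\xi_i)q(\tilde\sigma_i)|\le\Lambda\quad\text{for all }i\in\mathcal I \tag{5.7}$$

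with probability at most $e^{-S(q)}$. By a union bound, we can fix the $\xi_i$ so that every $q\in\mathcal P$ satisfying (5.7) has $S(q)\le1+\log|\mathcal P|$.

Now let $\Phi$ be given, and let $\Psi$ be its Taylor polynomial of degree $D$. By Cauchy's estimates, the coefficient of $(z/r)^d$ in $\Phi$ has norm at most $2^{-d}e^H$. Hence $\|\Phi-\Psi\|\le1$ for $|z|\le r$. There is a vector $v$ with $\|v\|\le1$ and

$$\|\Pi\Psi(\tilde\sigma_i)v\|\ge\|\Pi\Psi(\tilde\sigma_i)\|/(2n^2)\quad\text{for all }i\in\mathcal I .$$

Indeed, take independent entries uniform in $[-n^{-1/2},n^{-1/2}]$. The argument for (5.6), applied to a leading right singular vector, shows that each inequality fails with probability at most $1/(2n)$.

Round the coefficients of $\Psi v$ to integers. This gives $q\in\mathcal P$ with $\|q-\Psi v\|\le\Lambda/50$ for $|z|\le r$. Since $\|z_i+\xi_i\|\le3$, the polynomial $q$ satisfies (5.7). Therefore $S(q)\le CmH^2$.

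It remains to pass from the points $\tilde\sigma_i$ to the intervals $I_i$. For real $x$, the squared Frobenius norm $\pi(x)=\|\Pi\Psi(x)\|_F^2$ is a polynomial of degree at most $2D$, which we may assume to be nonzero. The disks $|z-\tilde\sigma_i|<\Delta/2$ are disjoint, so at most $2D$ of them contain a zero of $\pi$. These indices contribute at most $2DH$ to (5.5). For every other index,

$$\max_{I_i}\pi\le(1+2\delta/\Delta)^{2D}\pi(\tilde\sigma_i)\le2\pi(\tilde\sigma_i),$$

and consequently

$$\max_{I_i}\|\Pi\Phi\|\le1+3n^{5/2}\bigl(\|\Pi q(\tilde\sigma_i)\|+\Lambda\bigr)\le\Lambda^3\max\{\|\Pi q(\tilde\sigma_i)\|,\Lambda\}.$$

Together these indices contribute at most $S(q)$. □

## 6. A worst-case sequence of errors.

We perturb different bands on nested time scales. Nested phases also occur, for a different problem, in the memory lower bounds of [2, 18]. The first step below is an increment argument of the kind used to prove regularity lemmas.

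*Proof of Theorem 3.3.* Put

$$\Gamma=2(16+C_0)LJ/\eta,\qquad H=C_1L\Gamma,\qquad k_0=C_2mH^2 .$$

The absolute constants $C_1$ and $C_2$ are specified below, and $C_1$ does not depend on $C_2$. For an index set $K$, write $\tilde E_K=\bigcup_{i\notin K}\pm I_i$ and $\gamma_K=\gamma_{\tilde E_K}$. All index sets that occur will obey (3.1). The sets $\tilde E_K$ are therefore nonempty and admissible.

*Step 1: a stable index set.* Start with $K=K_0$. As long as adjoining at most $k_0$ indices can more than double one of the numbers $\gamma_K(3r_j)$, $1\le j\le J$, adjoin them. These numbers never decrease, and they lie in $[1/(4\kappa),L]$. The procedure thus stops after at most $J\log_2(4\kappa L)\le CL^2$ rounds. We then have $|K|\le CmL^8/\eta^2$ and

$$\gamma_{K\cup K'}(3r_j)\le2\gamma_K(3r_j)\le CL\gamma_j\qquad\text{whenever }|K'|\le k_0, \tag{6.1}$$

where $\gamma_j=\gamma_K(r_j/8)$. The second inequality follows from Lemma 4.1.

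Say that an index $i\notin K$ belongs to band $j$ if $\tilde\sigma_i$ does. Then $I_i\subset[r_j/2,3r_j)$, and monotonicity gives

$$\gamma_j\le\gamma_{K\cup K'}(|x|/4)\qquad\text{for }x\in\pm I_i\text{ and every }K'. \tag{6.2}$$

*Step 2: the perturbations.* Let $\tau_j$ be the least power of two with $\tau_j\gamma_j\ge\Gamma$. Then $\tau_j\gamma_j\le2\Gamma$, and $\tau_j$ divides $\tau_{j+1}$. The multiples of $\tau_j$ cut $[0,N_1]$ into *windows of level $j$*, the last of which may be shorter than $\tau_j$. Call band $j$ *active* if $\tau_j<N_1$.

At the start of each window of an active level $j$, perturb the rows in band $j$ according to Lemma 5.1. Here the $z_i$ are the current rows of $\hat Z_t$, and $r=3r_j$, $\rho=\delta$, $\Pi=I$. No other rows are perturbed.

If there are inactive bands, let $j_*$ be the first. All later bands are inactive as well, and $[0,N_1]$ is the only window of level $j_*$. Apply Lemma 5.1 once to the rows of $[X_*,Y_*,e_*]$ in all inactive bands together, with $r=3r_{j_*}$, $\rho=1/(4\sqrt n)$, and $\Pi=e_be_b^T$. The resulting entries define $b'$, whose other entries are zero. If all bands are active, put $b'=0$ and $j_*=J$. The right-hand side and all errors are now determined.

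*Step 3: growth within a window.* We claim that, for $j\le j_*$, every window $[t,t']$ of level $j$ satisfies

$$\|\Phi_{t,t'}(z)\|\le e^H,\qquad|z|\le6r_j. \tag{6.3}$$

We first note a consequence of (6.3) for an active level $j$. By (5.3), the bound (5.5) holds for each window of that level. Let $[t,t']$ be a union of $w$ consecutive such windows, and add their bounds. At most $CmH^2/L$ indices can have a total contribution greater than $Lw$. Since $\log(\Lambda^5/\delta)\le7L$, every other index in band $j$ satisfies

$$\log\|\Phi_{t,t'}(x)\|\le8Lw,\qquad x\in\pm I_i. \tag{6.4}$$

We choose $C_2$ so that the exceptions from $J$ bands number at most $k_0$.

We now prove (6.3) by induction on the level. Let $[t,t']$ be a window of level $k\le j_*$, and put $\tau=\min\{\tau_k,N_1\}$. Every level $j<k$ is active, and $[t,t']$ is a union of at most $2\tau/\tau_j$ windows of level $j$. By the induction hypothesis and (6.4), there is a set $K'$ with $|K'|\le k_0$ such that

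$$\log\|\Phi_{t,t'}(x)\|\le16L\tau\gamma_j/\Gamma\le\tau\gamma_j/J,\qquad x\in\pm I_i,$$

for all $i\notin K\cup K'$ in bands $j<k$. These intervals cover $\tilde E_{K\cup K'}[3r_k]$; for $k=1$ this set is empty.

By (5.2) and (6.2), Lemma 4.3 applies with $E=\tilde E_{K\cup K'}$ and $r=3r_k$. Together with (6.1) it yields, for $|z|\le6r_k$,

$$\log\|\Phi_{t,t'}(z)\|\le C\bigl(L+\tau_k\gamma_{K\cup K'}(3r_k)\bigr)\le CL\Gamma .$$

Taking $C_1$ to be the last constant proves (6.3).

*Step 4: the residual polynomial.* Let $\Phi=\Phi_{0,N_1}$. Apply (6.4) to $[0,N_1]$ for the active bands. For the inactive bands, apply (5.5), whose hypotheses hold by (5.3) and by (6.3) at level $j_*$. Adjoining at most $CmH^2$ exceptional indices to $K$, we obtain a set $K_1$ that satisfies (3.1) and has the following property. For $i\notin K_1$ and $x\in\pm I_i$,

$$\begin{aligned}\log\|\Phi(x)\|&\le16LN_1\gamma_j/\Gamma&&\text{if $i$ is in an active band }j,\\ \|e_b^T\Phi(x)\|&\le\Lambda^6&&\text{if $i$ is in an inactive band.}\end{aligned}$$

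Take $s$ from Lemma 4.2 with $E=\tilde E_{K_1}$ and $d=\eta N$. For an active band we have $N_1\gamma_j\ge\Gamma$, and therefore

$$\frac{\eta N\gamma_j}{J}\ge(16+C_0)L\,\frac{N_1\gamma_j}{\Gamma}\ge\frac{16LN_1\gamma_j}{\Gamma}+C_0L .$$

By (6.2), $\|s\Phi\|\le1$ on the remaining intervals of the active bands. On those of the inactive bands, $|s|\le1$. With $p$ from (5.4), the even polynomial $P=sp$ has degree at most $(1+\eta)N+1\le3N$ and satisfies

$$P(0)=1,\qquad|P|\le\Lambda^7(\varepsilon+\omega)\quad\text{on }\tilde E_{K_1}.$$

*Step 5: return to the original singular values.* Write $P(x)=\prod_a(1-w_ax^2)$. Replacing $w_a$ by $\max\{\operatorname{Re}w_a,0\}$ does not increase $|P|$ on the real axis. We may thus assume that $P$ has real zeros $\pm t_a$, with $t_a>0$.

Let $\chi$ be the odd continuous function that equals $x$ on $[0,\sigma_1]$, equals $x-(i-1)\Delta$ on each $I_i$, is linear between these intervals, and has slope one beyond the last. Since $\Delta\ge4\delta$, it is 1-Lipschitz. It maps $\tilde E_{K_1}$ onto $E_{K_1}(\delta)$, and $\chi(t)\ge(1-1/(100N))t$ for $t>0$. The polynomial $\tilde P(x)=\prod_a(1-x^2/\chi(t_a)^2)$ therefore satisfies

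$$|\tilde P(\chi(x))|\le|P(x)|\prod_a\frac{t_a^2}{\chi(t_a)^2}\le2|P(x)| .$$

This proves the theorem with the set $K_1$. □

*Proof of Theorem 3.2.* Part (a) follows from Theorems 2.1 and 3.3.

For part (b), first suppose that $L\le C_3J\log\Lambda/\eta$, where $C_3$ is a large absolute constant. Then the asserted accuracy is at least $1$, and $x_0$ attains it. We assume the opposite inequality from now on.

Let $K$ be as in Theorem 3.3, and let $P$ be a minimizing polynomial on $E=E_K(\delta)$, which we may assume to be nonempty. Put $\hat\delta=\Lambda^3\omega$ and $\hat E=E_K(\hat\delta)$. Then $\hat\delta\le1/(8\kappa)$, and Theorem 2.1 applies with $\hat\delta$ at error level $\omega$ for all $j\le2N$. It remains to extend the bound on $P$ to $\hat E$.

Let $i\notin K$, $|x-\sigma_i|\le\hat\delta$, and $I=[\sigma_i-\delta,\sigma_i+\delta]$. On the circle $|z-\sigma_i|=\sigma_i/2$ we have $g_E\le2G_E(x)$, while the Green function of $I$ satisfies $g_I\ge\log(\sigma_i/(2\delta))\ge L$. The maximum principle in the disk with $I$ removed gives

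$$g_E(x)\le2G_E(x)\,g_I(x)/L\le\theta\,G_E(x),\qquad\theta=C\log\Lambda/L .$$

For $C_3$ large, Lemma 4.4 yields $G_E\le2G_{\hat E}$. By (4.3) and the bound $G_{\hat E}(2)\le CL$, we have $G_{\hat E}(|x|)\le C\gamma_{\hat E}(|x|/4)$ on $\hat E$.

Put $t(x)=\eta N\gamma_{\hat E}(|x|/4)/J$. The Bernstein–Walsh inequality now gives, for $x\in\hat E$,

$$\log|P(x)|\le\log\max_E|P|+\lambda t(x),\qquad\lambda=C\theta J/\eta\le1 .$$

Multiply $P$ by the polynomial $s$ of Lemma 4.2 for $\hat E$ and $d=\eta N$. Since

$$\lambda t+\min\{0,C_0L-t\}\le\lambda C_0L\le CJ\log\Lambda/\eta,$$

we obtain $\mathcal E_{(1+2\eta)N+1}(\hat E)\le\Lambda^{CJ/\eta}(\varepsilon+\omega)$. Apply Theorem 2.1, use $J\le C\log(2\kappa)$, and replace $\eta$ by $\eta/2$. □

## 7. Densely distributed singular values.

In exact arithmetic LSQR terminates after at most $n$ iterations, so the Chebyshev bound is very pessimistic when $n\ll\kappa$. With limited storage and inexact products, the Chebyshev rate for an interval can be optimal even if the interval contains only $m\,(L/\eta)^{O(1)}$ singular values.

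THEOREM 7.1. *There is an absolute constant $C_4$ with the following property. Let $1/\kappa\le\alpha\le\beta/2$, $\beta\le1$, and $\vartheta=(\eta/L)^{C_4}$. Assume that every interval $[x,(1+\vartheta)x]\subset[\alpha,\beta]$ contains more than $C_4mL^8/\eta^2$ singular values of $A$. If a method with storage $m$ attains accuracy $\varepsilon$ with $N$ products at error level $\omega$, then*

$$\varepsilon+\omega\ge\Lambda^{-9}\left(\frac{\beta-\alpha}{\beta+\alpha}\right)^{(1+\eta)N/2}.$$

*Proof.* Take $K$ from Theorem 3.3 with $\eta/3$ in place of $\eta$, and let $E=E_K(\delta)$. Each interval in the hypothesis contains some $\sigma_i$ with $i\notin K$. Fix $x\in[\alpha,\beta]\setminus E$, and put $M(y)=\max_{|z-x|\le y}g_E(z)$.

Let $5\vartheta Lx\le y\le x/4$. One of the intervals $[x-y,x]$ and $[x,x+y]$ lies in $[\alpha,\beta]$. Divide it into $2h$ equal parts, where $h=\lceil L\rceil$, and choose a singular value $\sigma_i$, $i\notin K$, in every second part. Since $x\notin E$, we have $y>\delta$. Let $\mu$ be the average of the equilibrium measures of the $h$ intervals $[\sigma_i-\delta,\sigma_i+\delta]$, and put

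$$v(z)=\int\log\frac{6y}{|z-t|}\,d\mu(t).$$

Then $v\le0$ for $|z-x|=8y$, and $v\ge\log2$ for $|z-x|\le y$.

The integral for a single interval is at most $\min\{CL,\log(24y/|z-\sigma_i|)\}$. The $a$th nearest of the chosen singular values has distance at least $(a-1)y/(4h)$ from $z$. Averaging gives $v\le C_5$ everywhere, for an absolute constant $C_5$. By the maximum principle off the chosen intervals, $g_E\le M(8y)(1-v/C_5)$ in the disk $|z-x|\le8y$. Hence $M(y)\le(1-c)M(8y)$.

Iterating this inequality gives

$$g_E(x)\le C(\vartheta L)^cM(2x)\le C(\vartheta L)^cG_E(x),$$

and the resulting bound is trivial for $x\in E$. For $C_4$ large, Lemma 4.4 with $\hat E=\pm[\alpha,\beta]$ yields $g_E(0)\le(1+\eta/3)g_{\hat E}(0)$. The Bernstein–Walsh inequality gives $\mathcal E_d(E)\ge e^{-dg_E(0)}$. The assertion now follows from Theorem 3.3 and (4.2). □

*Example 7.1.* Let $\kappa\ge4$. Let the $k$ smallest singular values form a geometric progression from $1/\kappa$ to $1/2$, and let the others lie in $[1/2,1]$. Small outlying singular values are the situation for which the method of [1] was designed. With exact products, LSQR needs $O(k\log\kappa+\log(1/\varepsilon))$ iterations, as one sees by placing zeros at the outliers.

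With inexact products and $k\ge m(L/\eta)^C$, Theorem 7.1 shows that every method with storage $m$ has

$$\varepsilon+\omega\ge\Lambda^{-9}\left(\frac{\kappa-2}{\kappa+2}\right)^{(1+\eta)N/2}.$$

To reach $\varepsilon+\omega\le\Lambda^{-10}$, it needs at least $c\kappa$ products, even when $n$ is polylogarithmic in $\kappa/\omega$. If LSQR is instead augmented with the $k$ smallest singular pairs, then the polynomial term in Theorem 2.1 is at most $2^{1-j}$. Storing about $k$ vectors is thus sufficient to remove the effect of the outliers and, up to a polylogarithmic factor, necessary. □

*Example 7.2.* Let the singular values be $i^{-a}$, $1\le i\le n$, for a fixed $a>0$. Theorem 7.1 applies with $\alpha=n^{-a}$ and $\beta=k^{-a}$, where $k$ is of order $m(L/\eta)^C$, provided that $(n/k)^a\ge2$. Beyond the first $O(\log\Lambda)$ digits, and down to the level $\omega$, each digit of accuracy therefore costs at least a constant times $(n/k)^a$ products. Augmentation with about $m/2$ of the *largest* singular pairs achieves order $(n/m)^a$ products per digit, down to the limit in Theorem 2.1. This determines the trade-off between storage and work up to polylogarithmic factors. It also shows that the most useful augmenting vectors need not belong to the smallest singular values. □

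## 8. Conclusion.

For the methods of Definition 3.1 and worst-case errors in the products, the convergence that $m$ stored vectors can guarantee is governed by a single approximation problem. One removes $m$ times a polylogarithmic number of singular values and seeks a polynomial that is small on short intervals around the rest. Augmented LSQR attains this bound up to the factors in Theorem 3.2, so no method in the class can be substantially better on any matrix. We have not determined the smallest power of $L$ in (3.1), and the proof gives no inexpensive rule for selecting the set $K$.
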